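\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\I}[1]{\langle #1\rangle}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}
\title{H\"older Divergence and Functional Density Power Divergence from Equivariant Estimation: Intersection and Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{H\"older Divergence and FDPD from Equivariant Estimation}
\institute{}
\maketitle

\begin{abstract}
In this paper, we characterize density-power-based divergences through the estimators that they define.
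Kobayashi (2025) showed that an affine invariant functional density power divergence (FDPD) with a positive power parameter belongs to the family of Jones et al.\ (Biometrika, 2001).
First, we reach the same conclusion from a much weaker hypothesis: on a single scale model, the minimum divergence estimator commutes with two changes of units, such as multiplication by $2$ and by $3$.
Neither the model nor the divergence has to be smooth, and one change of units is never enough.
The reason is that the estimator on one such model already determines the FDPD up to a constant factor.
Next, we extend these results to generalized alpha-beta divergences.
Finally, we consider general smooth proper composite scoring rules.
We prove that their estimator in the normal model exists, is continuous under contamination, and is scale equivariant exactly when it is a minimum H\"older divergence estimator.
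\end{abstract}

\section{Introduction}
The density power divergence (DPD) \cite{BHHJ} and the $\gamma$-divergence \cite{FE,JHHB} are standard tools for estimation in the presence of outliers.
Their estimators are equivariant: if the data are recorded in other units, the fitted distribution is the old fit expressed in the new units.
Without this property, the outcome of an analysis depends on an arbitrary choice.

Both divergences belong to several larger families.
These include the JHHB divergence family \cite{JHHB}, the bridge density power divergence (BDPD) \cite{KMB}, the H\"older divergence \cite{KF}, the functional density power divergence (FDPD) \cite{Ray}, the $\xi$-H\"older divergence \cite{Kob}, and the generalized alpha-beta (GAB) divergence \cite{Roy1}.
Two theorems describe the role of affine transformations among them.
Kanamori and Fujisawa \cite{KF} proved that a smooth proper composite scoring rule with an affine invariant divergence is equivalent to a H\"older score.
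Kobayashi \cite{Kob} proved that the affine invariant FDPDs form the JHHB family, and deduced that this family is the intersection of the H\"older divergence and the FDPD.
More recently, Roy et al.\ \cite{Roy2} arrived at the same generating functions within the GAB divergences by optimizing a trade-off between variance and breakdown point.

The theorems of \cite{KF,Kob} are motivated by equivariance of the estimator, but their hypothesis is invariance of the divergence.
It prescribes how the \emph{value} of the divergence changes, for every pair of densities and every affine map.
Equivariance only concerns the \emph{position of the minimum} over the model in use.
Invariance implies equivariance, but those theorems do not exclude further divergences with equivariant estimators in, for example, the normal model.

In this paper, we work with the estimator alone.
First, we prove that for the FDPD the two notions coincide, separately for each affine map and on every scale or location-scale model.
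Equivariance under two maps with multiplicatively independent determinants then characterizes the JHHB family, which strengthens Theorem~1 and Corollary~1 of \cite{Kob}.
Second, we show that the estimator on one such model determines the generating function up to an affine transformation, for the FDPD and for GAB divergences with positive exponents whose sum is not one.
Finally, we characterize the minimum H\"older divergence estimators in the normal model among the estimators of smooth proper composite scoring rules.

The main tool is the envelope theorem \cite{MS}: if two scores have the same minimizer, their optimal values have parallel gradients with respect to the data.
The same principle underlies the recovery of preferences from demand in economics; see \cite{MC}.
We also use the observation of \cite{FE} that contamination lying where the model density is small acts as a loss of mass.
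The theorems are proved in the appendix.

\section{Notation and definitions}
We write $\I{f}$ for the Lebesgue integral of $f$ over $\R^d$, $d\geq1$, and identify functions that agree almost everywhere.
For $\gamma>0$, let $\cF_\gamma$ be the set of nonzero nonnegative functions in $L^{1+\gamma}$.
Let $\cN$ be the set of normal densities on $\R^d$, and let $\cQ$ be the set of their finite mixtures.
For an affine map $A\bx=\bS\bx+\bmu$, always assumed invertible, put $f_A(\bx)=|\det\bS|f(A\bx)$.
The same notation is applied to sets of functions.
A \emph{dilation} is a map $\bx\mapsto c\bx$ with $c>0$.

\begin{definition}[Composite scoring rule \cite{KF,Kob}]
A composite scoring rule on a set $\cF$ of nonnegative functions has the form
\[
S(g,f)=T(\I{gU(f)},\I{V(f)}).
\]
Its divergence is $D(g,f)=S(g,f)-S(g,g)$.
The rule is strictly proper if $D\geq0$ on $\cF\times\cF$ and $D(q,p)>0$ for distinct probability densities $q,p\in\cF$.
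Two rules are equivalent if one is a strictly increasing function of the other.
\end{definition}

\begin{definition}[Invariant divergence \cite{KF,Kob}]
A divergence is $A$-invariant if $hD(g_A,f_A)=D(g,f)$ for all $g,f$, with a constant $h=h(A)>0$.
It is affine invariant if this holds for every affine map $A$.
\end{definition}

\begin{definition}[Affine model]
Let $p_0$ be a probability density, and let $\mathbb{G}$ be a closed subgroup of the affine group that contains the dilations.
We call $\cM=\{(p_0)_A\mid A\in\mathbb{G}\}$ an affine model generated by $p_0$.
\end{definition}
Scale families, location-scale families, and elliptical families such as $\cN$ are affine models.
The density $p_0$ may be discontinuous or unbounded, so the uniform and exponential scale models are included.

\begin{definition}[Equivariant estimator]
The estimator $\hat p(q;\cM)$ of a divergence $D$, or of its score, is the possibly empty set of minimizers of $D(q,\cdot)$ over $\cM$.
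It is $A$-equivariant on $\cM$ if
\[
\hat p(q_A;\cM_A)=\hat p(q;\cM)_A\quad\text{for all }q\in\cQ.
\]
\end{definition}
As in \cite{KF,Kob}, an estimator is thus a functional of the data distribution.
We test it only on finite normal mixtures.
Note that $\cQ_A=\cQ$ for every $A$, and that $\cM_A=\cM$ for $A\in\mathbb{G}$.

\section{Related divergences}
\subsection{H\"older divergence}
\begin{definition}[H\"older score \cite{KF}]
For $\gamma>0$, let $\eta:[0,\infty)\to\R$ satisfy $\eta(1)=-1$ and $\eta(z)\geq-z^{1+\gamma}$.
The H\"older score is
\[
S_{\eta,\gamma}(g,f)=\eta\left(\frac{\I{gf^\gamma}}{\I{f^{1+\gamma}}}\right)\I{f^{1+\gamma}}.
\]
For $\gamma=0$ it is $-\I{g\log f}+\I{f}$, which yields maximum likelihood.
\end{definition}
Every H\"older divergence is affine invariant.
Theorem~4.2 of \cite{KF} is a converse: under $C^2$ smoothness and nondegeneracy conditions on $T$, $U$ and $V$, a strictly proper composite scoring rule with an affine invariant divergence is equivalent, on probability densities, to a H\"older score.
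Our proofs do not use this theorem.

\subsection{Functional density power divergence}
\begin{definition}[FDPD \cite{Ray,Kob}]
We call $\varphi:(0,\infty)\to\R$ a generator if $\psi(t)=\varphi(e^t)$ is strictly increasing and convex, and we put $\varphi(0)=\varphi(0+)\geq-\infty$.
For $\gamma>0$ and $g,f\in\cF_\gamma$, the FDPD is
\[
D_{\varphi,\gamma}(g,f)=\frac1\gamma\varphi(\I{g^{1+\gamma}})-\frac{1+\gamma}{\gamma}\varphi(\I{gf^\gamma})+\varphi(\I{f^{1+\gamma}}).
\]
\end{definition}
Replacing $\varphi$ by $c_1\varphi+c_2$ with $c_1>0$ multiplies the divergence by $c_1$.
Up to this replacement, the JHHB family is generated by
\[
\varphi_\zeta(z)=\frac{z^\zeta-1}{\zeta}\quad(\zeta>0),\qquad\varphi_0(z)=\log z,
\]
and the BDPD by $\log(\lambda_1+\lambda_2z)$.
Theorem~1 of \cite{Kob} states that $D_{\varphi,\gamma}$ is affine invariant exactly for the JHHB generators.

\begin{remark}
That theorem is also stated for the limiting FDPD with $\gamma=0$.
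This divergence is a function of $\I{g}$, $\I{f}$ and $\I{g\log(g/f)}$, none of which changes under $(g,f)\mapsto(g_A,f_A)$.
It is therefore affine invariant for every generator, and the characterization requires $\gamma>0$.
\end{remark}

\section{Intersection of H\"older and FDPD estimators}
In this section, we determine the affine maps under which a minimum FDPD estimator is equivariant.
Two positive numbers are \emph{multiplicatively independent} if their logarithms are linearly independent over the rationals.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, let $\varphi$ be a generator, and let $\cM$ be an affine model generated by $p_0\in\cF_\gamma$.
For each affine map $A\bx=\bS\bx+\bmu$, the following conditions are equivalent.
\begin{enumerate}
\item[(i)] The estimator of $D_{\varphi,\gamma}$ is $A$-equivariant on $\cM$.
\item[(ii)] The divergence $D_{\varphi,\gamma}$ is $A$-invariant.
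\item[(iii)] There are $c_1>0$ and $c_2\in\R$ such that $\varphi(|\det\bS|^\gamma z)=c_1\varphi(z)+c_2$ for all $z>0$.
\end{enumerate}
Moreover, let $A_1,A_2$ be affine maps for which $|\det\bS_1|$ and $|\det\bS_2|$ are multiplicatively independent.
The estimator is equivariant on $\cM$ under $A_1$ and $A_2$ if and only if $D_{\varphi,\gamma}$ belongs to the JHHB family.
\end{theorem}

The dilations by $2$ and by $3$ are such a pair.
The next example shows that the condition on the maps is sharp.

\begin{example}
For $L>0$, define a generator by
\[
\psi'(t)=\exp\left(t+\frac{L}{2\pi}\sin\frac{2\pi t}{L}\right).
\]
The derivative $\psi'$ is positive and increasing, and $\psi'(t+L)=e^L\psi'(t)$.
Hence (iii) holds whenever $\gamma\log|\det\bS|\in L\mathbb{Z}$, although the generator is not of JHHB type.
A suitable $L$ covers any single map, and any pair whose absolute determinants are multiplicatively dependent.
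\end{example}

\begin{example}
For the BDPD with $\lambda_1,\lambda_2>0$, the ratio $\psi'(t+L)/\psi'(t)$ tends to $e^L$ as $t\to-\infty$ and to $1$ as $t\to\infty$.
On every affine model, its estimator is therefore $A$-equivariant only when $|\det\bS|=1$.
\end{example}

Theorem~\ref{thm:main} gives the intersection of the two families at the level of estimators.
In contrast to Corollary~1 of \cite{Kob}, the scores are not assumed to be equivalent, and the assumptions of \cite{KF} are not needed.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the estimator of $D_{\varphi,\gamma}$ on $\cM$ agrees on $\cQ$ with the estimator of some H\"older score, with any power parameter, if and only if $D_{\varphi,\gamma}$ belongs to the JHHB family.
\end{corollary}
\begin{proof}
The estimator of a H\"older score is equivariant under dilations, and these preserve $\cM$ and $\cQ$.
Necessity thus follows from Theorem~\ref{thm:main}.
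For sufficiency, use the functions found in \cite[Theorem~2]{Kob}: $\eta(z)=-z^{1+\gamma}$ for $\zeta=0$, and
\[
\eta(z)=-\mathrm{sign}\bigl((1+\gamma)z^\zeta-\gamma\bigr)\,\bigl|(1+\gamma)z^\zeta-\gamma\bigr|^{1/\zeta}
\]
for $\zeta>0$.
They make $S_{\eta,\gamma}(g,f)$ a strictly increasing function of $\gamma\varphi_\zeta(\I{f^{1+\gamma}})-(1+\gamma)\varphi_\zeta(\I{gf^\gamma})$.
\qed
\end{proof}

It is immediate that $\varphi$ and $c_1\varphi+c_2$ have the same estimator; see also \cite[Remark~1]{Roy2}.
Theorem~\ref{thm:main} rests on the following converse, which only asks for one common minimizer.

\begin{theorem}\label{thm:ident}
Let $\gamma$ and $\cM$ be as in Theorem~\ref{thm:main}, and let $\varphi,\tilde\varphi$ be generators.
Suppose that $D_{\varphi,\gamma}(q,\cdot)$ and $D_{\tilde\varphi,\gamma}(q,\cdot)$ have a common minimizer over $\cM$ for every $q\in\cQ$ for which both minima are attained.
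Then $\tilde\varphi=c_1\varphi+c_2$ for some $c_1>0$ and $c_2\in\R$.
\end{theorem}

\section{Generalization to GAB divergences and composite scoring rules}
The FDPD is contained in two larger classes, and we treat them in turn.
The first is of the $\alpha\beta$ type that \cite{Kob} mentions as a future direction.
For $\alpha,\beta>0$ and a generator $\varphi$, the GAB divergence \cite{Roy1} is
\begin{equation}\label{eq:GAB}
\frac{\varphi(\I{g^{\alpha+\beta}})}{\beta(\alpha+\beta)}-\frac{\varphi(\I{g^\alpha f^\beta})}{\alpha\beta}+\frac{\varphi(\I{f^{\alpha+\beta}})}{\alpha(\alpha+\beta)}
=\frac{D_{\varphi,\beta/\alpha}(g^\alpha,f^\alpha)}{\alpha(\alpha+\beta)}.
\end{equation}

\begin{theorem}\label{thm:GAB}
Let $\alpha,\beta>0$, $\alpha+\beta\neq1$, and $\I{p_0^{\alpha+\beta}}<\infty$.
Theorems~\ref{thm:main} and \ref{thm:ident} hold for the divergence \eqref{eq:GAB}, with $|\det\bS|^{\alpha+\beta-1}$ in place of $|\det\bS|^\gamma$.
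In particular, its estimator is equivariant on $\cM$ under $A_1$ and $A_2$ if and only if $\varphi=c_1\varphi_\zeta+c_2$ with $\zeta\geq0$ and $c_1>0$.
\end{theorem}
The case $\alpha+\beta=1$ has to be excluded, because every generator then gives an affine invariant divergence.

The second class consists of the composite scoring rules, where $T$, $U$ and $V$ are all unknown.
Here we work in the normal model, under first-order conditions modelled on those of \cite{KF}.

\begin{assumption}\label{as}
Let $\cF=\{cq\mid c>0,\ q\in\cQ\}$.
\begin{enumerate}
\item[(a)] $U$ and $V$ are $C^1$ on $(0,\infty)$, $V(0+)=0$, and $zU'(z)$ and $V'(z)$ remain bounded as $z\downarrow0$.
\item[(b)] $T$ is $C^1$ on an open set containing the points $(\I{gU(f)},\I{V(f)})$, $g,f\in\cF$, and $\partial_1T\neq0$ at those with $g=f\in\cN$.
\item[(c)] $S$ is strictly proper on $\cF$.
\end{enumerate}
\end{assumption}
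By (a), each $f\in\cF$ satisfies $|U(f(\bx))|\leq C(1+|\bx|^2)$ and $|V(f)|\leq Cf$, so the integrals exist.
The assumption holds for the logarithmic score, and for the FDPD, H\"older and $\xi$-H\"older scores with $\gamma>0$ and $C^1$ generating functions.

Let $n_0$ be the standard normal density.
We call an estimator on $\cN$ \emph{regular} if it is nonempty for every $q\in\cQ$ and is continuous under contamination of $n_0$.
The latter means that for each $n\in\cN$ and each choice of $p_\varepsilon\in\hat p((1-\varepsilon)n_0+\varepsilon n;\cN)$, the mean and covariance of $p_\varepsilon$ tend to those of $n_0$ as $\varepsilon\downarrow0$.

\begin{theorem}\label{thm:composite}
Under Assumption~\ref{as}, the following conditions are equivalent.
\begin{enumerate}
\item[(i)] The estimator of $S$ on $\cN$ is regular and is equivariant under the dilations by $2$ and by $3$.
\item[(ii)] The estimator of $S$ on $\cN$ agrees on $\cQ$ with that of a H\"older score, where either $\gamma=0$, or $\gamma>0$ and $\eta$ is continuous.
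\end{enumerate}
In this case, the estimator is equivariant under all affine maps, and $zU'(z)$ and $V'(z)$ are nonzero multiples of a common power $z^\gamma$, $\gamma\geq0$.
If $U(z)=z^\gamma$ and $V(z)=z^{1+\gamma}$ with $\gamma>0$, the estimator is always regular.
\end{theorem}

\begin{remark}
Condition (i) does not force $S$ itself to be equivalent to a H\"older score, so Theorem~\ref{thm:composite} cannot be reduced to the theorem of \cite{KF} by a monotone transformation of $S$.
Write $X=\I{gf^\gamma}$ and $Y=\I{f^{1+\gamma}}$, and consider
\[
S(g,f)=\gamma Y-(1+\gamma)X+\chi(X/Y),
\]
where $\chi\geq0$ is smooth, nonzero, and supported in $((1+\gamma)^{d/2},\infty)$.
This score satisfies Assumption~\ref{as}.
It has the DPD estimator on $\cN$, since $X/Y\leq(1+\gamma)^{d/2}$ when $g$ is a probability density and $f\in\cN$.
For densities $q,p$ with $\chi(X/Y)>0$, the sign of $S(q,p)-S(p,p)=(1+\gamma)(Y-X)+\chi(X/Y)$ can be changed by a dilation.
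This is impossible for a score equivalent to a H\"older score.
\end{remark}

\section{Conclusion and future directions}
We have shown that the JHHB family is singled out by the behavior of its estimator on one model under two changes of units, and that this estimator determines the FDPD up to a constant factor.
The same holds for GAB divergences with $\alpha,\beta>0$ and $\alpha+\beta\neq1$.
Among smooth proper composite scoring rules, the regular equivariant estimators in the normal model are those of the H\"older scores.
We have not treated negative exponents or equivariance at a fixed sample size.
It also remains open whether the continuity condition in Theorem~\ref{thm:composite} can be removed for general $U$ and $V$.

\appendix
\section{Existence and continuity of the estimators}\label{app:lemmas}
We treat the FDPD and the GAB divergence together.
Fix $\alpha,\gamma>0$ with
\[
\delta=\alpha(1+\gamma)-1\neq0,
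\]
and an affine model $\cM$ with $p_0^\alpha\in\cF_\gamma$.
We study the minimizers of $D_{\varphi,\gamma}(q^\alpha,\cdot)$ over $\cM^\alpha=\{p^\alpha\mid p\in\cM\}$.
The FDPD is the case $\alpha=1$, $\delta=\gamma$.
By \eqref{eq:GAB}, the GAB divergence is the case $\gamma=\beta/\alpha$, $\delta=\alpha+\beta-1$.
Appendices~\ref{app:main} and \ref{app:ident} are written in this generality and therefore also prove Theorem~\ref{thm:GAB}.

All sets of functions carry the $L^{1+\gamma}$ topology.
Put
\[
\cQ^\alpha=\{q^\alpha\mid q\in\cQ\},\qquad\cG=\{g\in\cF_\gamma\mid\I{g^{1/\alpha}}\leq1\}.
\]
An affine map acts on $\alpha$th powers by $g\mapsto|\det\bS|^\alpha g\circ A$.
This action is jointly continuous in $(A,g)$, preserves $\cG$, and multiplies $\I{g^{1+\gamma}}$, $\I{gf^\gamma}$ and $\I{f^{1+\gamma}}$ by $|\det\bS|^\delta$.
For $a\in\R$, let $g_{[a]}$ be the image of $g$ under the dilation with $|\det\bS|^\delta=e^a$.

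\begin{lemma}\label{lem:dense}
The set $\cQ^\alpha$ is dense in $\cG$.
\end{lemma}
\begin{proof}
Let $g\in\cG$ and $k=g^{1/\alpha}$.
It suffices to find $q_j\in\cQ$ converging to $k$ in the metric space $L^{1+\delta}$.
Indeed, $|q_j^\alpha-k^\alpha|^{1+\gamma}\leq q_j^{1+\delta}+k^{1+\delta}$, so generalized dominated convergence applies along an almost everywhere convergent subsequence.

By truncation, assume that $k$ is bounded and compactly supported, with $\I{k}\leq1$.
Its convolutions with $N(\bm0,\sigma^2\bm I)$ converge to $k$ almost everywhere as $\sigma\downarrow0$, and are bounded by $Ce^{-|\bx|}$ for $\sigma\leq1$.
For fixed $\sigma$, approximate the measure $k\,d\bx$ weakly by finitely supported measures of the same mass in a fixed ball.
Their convolutions converge pointwise, under a bound of the same form.
Thus $k$ is a limit of positive combinations of normal densities with total mass $\I{k}$.
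Finally, add $(1-\I{k})n$, where $n$ is the density of $N(\bm0,s^2\bm I)$.
As $\I{n^{1+\delta}}$ is proportional to $s^{-d\delta}$ and $\delta\neq0$, this term can be made arbitrarily small.
\qed
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\mathcal C\subset\cF_\gamma$ be compact and let $c>0$.
The maps $A\in\mathbb G$ for which $f=((p_0)_A)^\alpha$ satisfies $\I{gf^\gamma}^{1+\gamma}\geq c\I{f^{1+\gamma}}^\gamma$ for some $g\in\mathcal C$ form a relatively compact subset of $\mathbb G$.
\end{lemma}
\begin{proof}
Put $\kappa=\gamma/(1+\gamma)$ and $\Delta=|\det\bS|$.
Then $f^\gamma/\I{f^{1+\gamma}}^\kappa=\Delta^\kappa k\circ A$ for a fixed unit vector $k\in L^{1/\kappa}$, and $k\mapsto\Delta^\kappa k\circ A$ is an isometry of $L^{1/\kappa}$.
Approximate $k$, and the members of a fine finite net of $\mathcal C$, by bounded functions with compact support.
By H\"older's inequality, there are a ball $B$ and $c'>0$ such that all the maps in question satisfy
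\[
\Delta^\kappa\,\mathrm{vol}(B\cap A^{-1}B)\geq c'.
\]
The volume is at most $\mathrm{vol}(B)\min(1,\Delta^{-1})$, so $\Delta$ is bounded away from $0$ and $\infty$.
Hence the volume is bounded below, and so is the shortest axis of the ellipsoid $A^{-1}B$.
This bounds $\|\bS\|$, and the lower bound on $\Delta$ then bounds $\|\bS^{-1}\|$.
The vector $\bmu$ is bounded because $B\cap A^{-1}B\neq\emptyset$.
Since $\mathbb G$ is closed, the claim follows.
\qed
\end{proof}

Consider a continuous function $E$ on $[0,\infty)\times(0,\infty)$ such that
\begin{equation}\label{eq:E}
0\leq E(X,Y)\leq X^{1+\gamma}/Y^\gamma,\qquad E(Y,Y)=Y.
\end{equation}
Write $E[g,f]=E(\I{gf^\gamma},\I{f^{1+\gamma}})$, and define
\[
m(g)=\sup_{f\in\cM^\alpha}E[g,f],\qquad\cO=\{g\in\cF_\gamma\mid m(g)>0\}.
\]
A function $f$ attaining the supremum is called a \emph{maximizer} for $g$.

\begin{lemma}\label{lem:max}
The set $\cO$ is open in $\cF_\gamma$, and $m$ is continuous on $\cO$.
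Each $g\in\cO$ has a maximizer, and the maximizers for all $g$ in a compact subset of $\cO$ lie in a compact subset of $\cM^\alpha$.
If $g_j\to g$ in $\cO$, every sequence of maximizers for $g_j$ has a subsequence converging to a maximizer for $g$.
If $g\in\cM^\alpha$, then $m(g)=\I{g^{1+\gamma}}$ and $g$ is the only maximizer.
\end{lemma}
\begin{proof}
The function $E[g,f]$ is jointly continuous, so $m$ is lower semicontinuous and $\cO$ is open.
On a compact set $\mathcal C\subset\cO$ we have $m\geq2c$ for some $c>0$.
By \eqref{eq:E} and Lemma~\ref{lem:compact}, all $f$ with $E[g,f]\geq c$ for some $g\in\mathcal C$ lie in one compact subset of $\cM^\alpha$.
On $\mathcal C$ we are thus maximizing a continuous function over a fixed compact set.
This proves existence and, with $\mathcal C=\{g,g_1,g_2,\dots\}$, the continuity statements.
The last claim follows from \eqref{eq:E} and the equality case of H\"older's inequality, since proportional elements of $\cM^\alpha$ are equal.
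\qed
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use Theorem~\ref{thm:ident}, which is proved independently in Appendix~\ref{app:ident}.
Put $L=\delta\log|\det\bS|$ and $\tilde\varphi(z)=\varphi(e^Lz)$.
Then $\tilde\varphi$ is a generator, and
\[
D_{\varphi,\gamma}((g_A)^\alpha,(f_A)^\alpha)=D_{\tilde\varphi,\gamma}(g^\alpha,f^\alpha).
\]
Hence (iii) implies (ii), and (ii) clearly implies (i).
By the same identity, (i) says that $\varphi$ and $\tilde\varphi$ have the same estimator on $\cM$.
Theorem~\ref{thm:ident} then gives (iii).

The JHHB generators satisfy (iii) for every map.
Conversely, assume (iii) for $A_1$ and $A_2$.
The right derivative $\psi'_+$ is positive and nondecreasing; put $\omega=\log\psi'_+$.
The numbers $L$ for which $\omega(t+L)-\omega(t)$ does not depend on $t$ form a subgroup of $\R$.
It contains $\delta\log|\det\bS_1|$ and $\delta\log|\det\bS_2|$, so it is dense.
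On this subgroup, $L\mapsto\omega(L)-\omega(0)$ is additive and nondecreasing, and hence equals $\zeta L$ for some $\zeta\geq0$.
By monotonicity, $\omega(t)=\omega(0)+\zeta t$ for all $t$.
Integration gives $\varphi=c_1\varphi_\zeta+c_2$.
\qed

\section{Proof of Theorem \ref{thm:ident}}\label{app:ident}
Define $E(X,Y)=\varphi^{-1}((1+\gamma)\varphi(X)-\gamma\varphi(Y))$ if the argument exceeds $\varphi(0)$, and $E(X,Y)=0$ otherwise.
This function is continuous, and convexity of $\psi$ gives \eqref{eq:E}.
For $g\in\cO$, the maximizers are exactly the minimizers of $D_{\varphi,\gamma}(g,\cdot)$.
Given a maximizer $f$, write
\[
t=\log\I{f^{1+\gamma}},\qquad u=\log\I{gf^\gamma}.
\]
By \eqref{eq:E} and H\"older's inequality,
\begin{gather}
\varphi(m(g))=(1+\gamma)\psi(u)-\gamma\psi(t),\label{eq:value}\\
\log m(g)\leq(1+\gamma)u-\gamma t\leq\log\I{g^{1+\gamma}}.\label{eq:holder}
\end{gather}
A tilde marks the corresponding objects for $\tilde\varphi$.
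The hypothesis and Lemmas~\ref{lem:dense} and \ref{lem:max} show that every $g\in\cG\cap\cO\cap\tilde\cO$ has a common maximizer for $E$ and $\tilde E$.
We shall prove that
\[
r=\tilde\psi'_+/\psi'_+
\]
is constant.
This function is positive and right-continuous, and it has left limits.

\subsection{Equality of the optimal values}
Fix an arbitrary $a_0\in\R$, and choose $f^*\in\cM^\alpha$ with $\I{(f^*)^{1+\gamma}}=1$.
By Lemma~\ref{lem:max}, there is $\lambda_0>0$ such that $e^\lambda f^*_{[a]}\in\cO\cap\tilde\cO$ for all $(a,\lambda)$ in
\[
R=[a_0-1,a_0+1]\times[-\lambda_0,0].
\]
Choose $g_j\in\cQ^\alpha$ converging to $f^*$.
After discarding finitely many terms, the same inclusion holds with $g_j$ in place of $f^*$.
For $g\in\{f^*,g_1,g_2,\dots\}$ and $(a,\lambda)\in R$, we have $e^\lambda g_{[a]}\in\cG$, and we put
\[
M_g(a,\lambda)=\varphi(m(e^\lambda g_{[a]})),\qquad\tilde M_g(a,\lambda)=\tilde\varphi(\tilde m(e^\lambda g_{[a]})).
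\]
We omit the subscript when $g=f^*$.
Then $M_{g_j}\to M$ and $\tilde M_{g_j}\to\tilde M$ uniformly on $R$.
Moreover, $M(a,0)=\psi(a)$ and $\tilde M(a,0)=\tilde\psi(a)$.

Using a maximizer at $(a,\lambda)$ as a competitor at $(a,\lambda')$, we obtain from the convexity of $\psi$ that
\begin{equation}\label{eq:subgrad}
M_g(a,\lambda')\geq M_g(a,\lambda)+(1+\gamma)\psi'_+(u)(\lambda'-\lambda).
\end{equation}
The values $u$ are bounded, by Lemma~\ref{lem:max} and \eqref{eq:holder}.
Thus $M_g$ is convex in $\lambda$, with slopes bounded below by a positive constant.
The same statements hold for $\tilde M_g$.

Choose $\rho\in(0,1)$ such that $M(a,-\lambda_0)<\psi(a_0-\rho)$ whenever $|a-a_0|\leq\rho$.
For $a_0-\rho\leq s\leq a\leq a_0+\rho$, the equation
\[
M(a,\Lambda(s,a))=\psi(s)
\]
defines a continuous function $\Lambda$ with values in $(-\lambda_0,0]$, which vanishes exactly when $s=a$.
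We claim that
\begin{equation}\label{eq:same}
\tilde M(a,\Lambda(s,a))=\tilde\psi(s).
\end{equation}

Let $g=g_j$.
This function is positive, and $a\mapsto g_{[a]}$ is a $C^1$ curve in $L^{1+\gamma}$, because $|\bx\cdot\nabla g|\leq C(1+|\bx|^2)g$ and $g$ has Gaussian decay.
For fixed $f$, the function $u_f(a,\lambda)=\lambda+\log\I{g_{[a]}f^\gamma}$ is therefore $C^1$.
It and its gradient are bounded on $R$, uniformly for $f$ in a compact subset of $\cM^\alpha$.
Hence $M_g$ and $\tilde M_g$ are Lipschitz, and both are differentiable at almost every point of $R$.
At such an interior point, take a common maximizer $f$.
As in \eqref{eq:subgrad}, the function $M_g-(1+\gamma)\psi'_+(u)u_f$ has a minimum at this point, and likewise for $\tilde M_g$.
Consequently,
\[
\nabla M_g=(1+\gamma)\psi'_+(u)\nabla u_f,\qquad\nabla\tilde M_g=(1+\gamma)\tilde\psi'_+(u)\nabla u_f,
\]
so the two gradients are parallel almost everywhere.

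By \eqref{eq:subgrad}, the map $J(a,\lambda)=(a,M_g(a,\lambda))$ is bi-Lipschitz on $R$.
By the chain rule, the derivative of the Lipschitz function $\tilde M_g\circ J^{-1}$ in its first variable vanishes almost everywhere.
This function is therefore constant on every horizontal segment in the interior of $J(R)$.
If $a_0-\rho\leq s<a'<a\leq a_0+\rho$, then $[a',a]\times\{\psi(s)\}$ is such a segment for all large $j$.
Letting $j\to\infty$ gives
\[
\tilde M(a,\Lambda(s,a))=\tilde M(a',\Lambda(s,a')).
\]
Letting $a'\downarrow s$ proves \eqref{eq:same}.

Now fix $a\in(a_0,a_0+\rho]$.
For all but countably many $s\in(a_0-\rho,a)$, the functions $\psi,\tilde\psi$ are differentiable at $s$, and the convex functions $M(a,\cdot),\tilde M(a,\cdot)$ are differentiable at $\Lambda(s,a)$.
The ratio $\partial_\lambda\tilde M/\partial_\lambda M$ at this point can be computed from \eqref{eq:same} and from \eqref{eq:subgrad}.
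Comparing the results, we find for these $s$ that
\begin{equation}\label{eq:ratio}
r(s)=r(u)\quad\text{for every common maximizer at }(a,\Lambda(s,a)).
\end{equation}

\subsection{Position of the maximizers}
Equation \eqref{eq:ratio} carries information only if $u\neq s$.
Write $\Lambda(a)=\Lambda(a_0,a)$.
We show that for every $\varepsilon>0$ there is $a\in(a_0,a_0+\rho)$ such that
\begin{equation}\label{eq:right}
a_0<u<a_0+\varepsilon\quad\text{for every maximizer of $E$ at }(a,\Lambda(a)).
\end{equation}
At $a=a_0$, the only maximizer has $u=a_0$.
By Lemma~\ref{lem:max}, the upper bound in \eqref{eq:right} holds for all $a$ in some interval $(a_0,a_1)$ with $a_1\leq a_0+\rho$.
Suppose that for each $a$ in this interval some maximizer $f$ has $u\leq a_0$.
The left-hand side of \eqref{eq:value} is $\psi(a_0)$, so this maximizer satisfies
\begin{equation}\label{eq:order}
t\leq u\leq a_0.
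\end{equation}
Let $0<\theta<1/(1+\gamma)$.
For small $\sigma>0$, the competitor $f_{[\sigma]}$ gives
\[
M(a+\sigma,\Lambda(a)-\theta\sigma)\geq(1+\gamma)\psi(u+(1-\theta)\sigma)-\gamma\psi(t+\sigma)>\psi(a_0).
\]
The last inequality holds because the middle expression equals $\psi(a_0)$ at $\sigma=0$ and has right derivative $(1+\gamma)(1-\theta)\psi'_+(u)-\gamma\psi'_+(t)>0$ there.
Hence $\Lambda(a+\sigma)<\Lambda(a)-\theta\sigma$.

The upper right Dini derivative of the continuous function $\Lambda$ is thus at most $-1/(1+\gamma)$ throughout $(a_0,a_1)$.
As $\Lambda(a_0)=0$, the function $g=e^{\Lambda(a)}f^*_{[a]}$ satisfies
\[
\log\I{g^{1+\gamma}}=a+(1+\gamma)\Lambda(a)\leq a_0=\log m(g).
\]
Both inequalities in \eqref{eq:holder} are then equalities.
The equality case of H\"older's inequality gives $f=f^*_{[a]}$, so $t=a>a_0$.
This contradicts \eqref{eq:order} and proves \eqref{eq:right}.

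\subsection{Constancy of $r$}
Given $\varepsilon>0$, take $a$ as in \eqref{eq:right}.
By Lemma~\ref{lem:max}, there is $\varepsilon'\in(0,\varepsilon)$ such that all maximizers at $(a,\Lambda(s,a))$ have $u\in[a_0+\varepsilon',a_0+\varepsilon]$ when $s$ is close to $a_0$.
By \eqref{eq:ratio},
\begin{equation}\label{eq:range}
r(s)\in r([a_0+\varepsilon',a_0+\varepsilon])
\end{equation}
for all but countably many $s$ in a two-sided neighborhood of $a_0$.

Letting $s\uparrow a_0$ shows that $r(a_0-)$ lies in the closure of $r((a_0,a_0+\varepsilon])$ for every $\varepsilon>0$.
Right-continuity gives $r(a_0-)=r(a_0)$.
Since $a_0$ was arbitrary, $r$ is continuous on $\R$.
The set on the right of \eqref{eq:range} is therefore compact, and it contains $r(a_0)$.

We have shown that every $a_0\in\R$ is a limit of points $u>a_0$ with $r(u)=r(a_0)$.
If $b<b'$ and $r(b)\neq r(b')$, the largest $a_0\in[b,b']$ with $r(a_0)=r(b)$ would violate this property.
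Hence $r$ is a constant $c_1>0$, and integration gives $\tilde\psi=c_1\psi+c_2$.
\qed

\section{Proof of Theorem \ref{thm:composite}}
We use Appendix~\ref{app:lemmas} with $\alpha=1$, $\cM=\cN$, and $\mathbb G$ the full affine group.
By Lemma~\ref{lem:compact}, convergence within $\cN$ in $L^{1+\gamma}$ is the same as convergence of means and covariances.
We also need the following fact for $\gamma>0$:
\begin{equation}\label{eq:diag}
\text{for each $q\in\cQ$ there is $p\in\cN\setminus\{q\}$ with }\I{qp^\gamma}=\I{p^{1+\gamma}}.
\end{equation}
Indeed, for $p=N(\bmu,\sigma^2\bm I)$, the ratio of the two sides tends to $(1+\gamma)^{d/2}>1$ as $\sigma\to\infty$ with $\bmu=\bm0$.
For a fixed large $\sigma$, it tends to $0$ as $|\bmu|\to\infty$, so it takes the value $1$.
By \eqref{eq:diag}, $\cQ\subset\cO$ for every function $E$ satisfying \eqref{eq:E}.

Assume (ii).
The estimator is equivariant under all affine maps, because H\"older divergences are affine invariant.
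For $\gamma=0$, it is the normal density with the mean and covariance of $q$, so it is regular.
For $\gamma>0$, regularity follows from Lemma~\ref{lem:max} with $E(X,Y)=\max\{-\eta(X/Y)Y,0\}$.
This proves (i).

From now on, assume (i).
The estimator is equivariant under the dense group of dilations generated by $2$ and $3$.
If $p$ is a minimizer for $q$, then $S(q_A,p_A)\leq S(q_A,p'_A)$ for all $p'\in\cN$ and all $A$ in this group.
By continuity, the inequality holds for every dilation.
Applying this also to inverse dilations shows that the estimator is equivariant under all dilations.

\subsection{The function $U$}
Put $w(z)=zU'(z)$, which is bounded on bounded intervals.
We have $w\not\equiv0$, since otherwise $S(n_0,p)=S(n_0,n_0)$ for every translate $p$ of $n_0$.
We compare the influence functions of the estimated mean in different units.

Fix $n\in\cN$ and put $q_\varepsilon=(1-\varepsilon)n_0+\varepsilon n$.
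Let $p_\varepsilon=N(\bmu_\varepsilon,\bG_\varepsilon)$ be a minimizer for $q_\varepsilon$, and let $\bar p_\varepsilon$ be the density of $N(\bm0,\bG_\varepsilon)$.
By equivariance under the dilation with determinant $b>0$, $p_\varepsilon$ also minimizes
\[
p\mapsto T(\I{q_\varepsilon U(bp)},b^{-1}\I{V(bp)}).
\]
The second argument does not depend on the mean of $p$.
For fixed $b$ and small $\varepsilon$, regularity and Assumption~\ref{as}(b) give $\partial_1T\neq0$ at the minimum.
Differentiating in the mean, we obtain
\[
\int q_\varepsilon(\bmu_\varepsilon+\bx)\,w(b\bar p_\varepsilon(\bx))\,\bx\,d\bx=\bm0.
\]
By symmetry, $\int n_0(\bx)w(b\bar p_\varepsilon(\bx))\bx\,d\bx=\bm0$.
Subtract $1-\varepsilon$ times this identity, and write $n_0(\bmu_\varepsilon+\bx)-n_0(\bx)=\int_0^1\nabla n_0(\bx+s\bmu_\varepsilon)\cdot\bmu_\varepsilon\,ds$.
Dominated convergence gives, as $\varepsilon\downarrow0$,
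\begin{equation}\label{eq:IF}
(C(b)\bm I+o(1))\bmu_\varepsilon=\varepsilon(\bm v(b)+o(1)),
\end{equation}
where
\[
C(b)=\int n_0\,w(bn_0)\,x_1^2\,d\bx,\qquad\bm v(b)=\int n\,w(bn_0)\,\bx\,d\bx.
\]

There is $b_0$ with $C(b_0)\neq0$.
To see this, put $e^{-a}=bn_0(\bm0)$ and $B(s)=w(e^{-s})e^{-s}$.
In polar coordinates, $C(b)$ is a positive multiple of $\int_a^\infty B(s)(s-a)^{d/2}ds$.
Suppose that this vanishes for every $a$.
Multiplying by $(a-a')^{d/2}$ and integrating over $a>a'$ gives $\int_{a'}^\infty B(s)(s-a')^{d+1}ds=0$ for every $a'$.
Differentiating $d+2$ times gives $B\equiv0$, a contradiction.

By \eqref{eq:IF}, $\bmu_\varepsilon/\varepsilon\to\bm v(b_0)/C(b_0)$, and hence $\bm v(b)=C(b)\bm v(b_0)/C(b_0)$ for all $b>0$.
This holds for every $n\in\cN$.
Letting $n$ concentrate at a point $\bx\neq\bm0$ yields
\[
w(bn_0(\bx))=\frac{C(b)}{C(b_0)}\,w(b_0n_0(\bx)),
\]
which extends to $\bx=\bm0$ by continuity.
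Put $z_0=b_0n_0(\bm0)$.
Then $w(z_0)\neq0$, since $w\not\equiv0$, and
\[
w(zs)=w(z)\,\frac{w(z_0s)}{w(z_0)}\qquad(z>0,\ 0<s\leq1).
\]
The last factor is a continuous multiplicative function of $s\in(0,1]$ with value $1$ at $s=1$, so it equals $s^\gamma$ for some real $\gamma$.
Thus $w(z)=cz^\gamma$ with $c\neq0$, and Assumption~\ref{as}(a) gives $\gamma\geq0$.

\subsection{The function $V$ and normalization of the score}\label{app:normal}
This subsection uses only Assumption~\ref{as} and $w(z)=cz^\gamma$.
We first derive the proportionality of $V'$ and $w$, which is due to \cite{KF}, under the present assumptions.
For $q\in\cN$, put
\[
G=\partial_1T\cdot w(q)+\partial_2T\cdot V'(q),
\]
with the derivatives of $T$ taken at $g=f=q$.
The function $G$ is bounded and continuous.
Since $S(q,\cdot)$ is minimal at $q$, differentiation along $q+\varepsilon n$, $\varepsilon\geq0$, gives $\I{Gn}\geq0$ for every $n\in\cN$.
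Hence $G\geq0$.
Differentiation along $(1+\varepsilon)q$ gives $\I{Gq}=0$, so $G=0$.
As $\partial_1T\neq0$ and $\max q$ is arbitrary, $V'(z)=c'z^\gamma$ on $(0,\infty)$ with $c'\neq0$.

If $\gamma=0$, then $S(q,p)$ is a function of $\I{q\log p}$ alone for $q,p\in\cQ$.
The derivative of this function never vanishes, because $\I{q\log q}$ takes every real value on $\cN$.
It is decreasing by strict propriety and Gibbs' inequality.
Thus (ii) holds with $\gamma=0$.

Let $\gamma>0$.
For $q,p\in\cQ$ we can write $S(q,p)=\bar T(X,Y)$, where $X=\I{qp^\gamma}$, $Y=\I{p^{1+\gamma}}$, and $\bar T$ is obtained from $T$ by an affine change of each argument.
Given $z>0$, choose $s>0$ with $s\leq1$ and $zs\leq1$.
Lemma~\ref{lem:dense} provides $q_j,p_j\in\cQ$ with $q_j\to zsn_0$ and $p_j\to sn_0$, so that
\[
X_j/Y_j\to z,\qquad\I{q_j^{1+\gamma}}/Y_j\to z^{1+\gamma}.
\]
A common dilation gives $Y_j$ any prescribed value without changing these ratios.
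The attained ratios $X/Y$ form an interval, since $\cQ$ is convex.
Hence every $(X,Y)\in(0,\infty)^2$ is attained, and $\bar T$ is $C^1$ on this quadrant.
With $H(Y)=\bar T(Y,Y)$, propriety along the sequence gives
\begin{equation}\label{eq:lower}
\bar T(X,Y)\geq H(X^{1+\gamma}/Y^\gamma).
\end{equation}

The identity $G=0$ reads $\gamma\partial_1\bar T+(1+\gamma)\partial_2\bar T=0$ on the diagonal.
Therefore $H'=\partial_1\bar T/(1+\gamma)$ never vanishes.
A pair as in \eqref{eq:diag} has $Y\leq\I{q^{1+\gamma}}$ by H\"older's inequality and $H(Y)>H(\I{q^{1+\gamma}})$ by strict propriety.
Hence $H'<0$.

Define $E=H^{-1}\circ\bar T$ where $X>0$ and $\bar T<H(0+)$, and $E=0$ elsewhere.
By \eqref{eq:lower}, $E$ is well defined, is continuous, and satisfies \eqref{eq:E}.
It is $C^1$ where it is positive.
Since $\cQ\subset\cO$, the maximizers for $q\in\cQ$ are exactly the minimizers of $S(q,\cdot)$.
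In particular, Lemma~\ref{lem:max} proves the last sentence of the theorem.

\subsection{Construction of the H\"older score}
We claim that equivariance implies
\begin{equation}\label{eq:homog}
m(q_{[a]})=e^am(q)\qquad(q\in\cQ,\ a\in\R).
\end{equation}
Fix $q$, and put $q_s=(1-s)n_0+sq$ and $W(s,a)=m((q_s)_{[a]})$ for $0\leq s\leq1$.
When $(s,a)$ ranges over a compact set, the maximizers stay in a compact subset of $\cN$, and the corresponding points $(X,Y)$ stay in a compact subset of $\{E>0\}$.
Using a maximizer at one point as a competitor at nearby points shows that $W$ is locally Lipschitz.

Let $W$ be differentiable at $(s,a)$, where $0<s<1$, and let $p=N(\bmu,\bG)$ be any maximizer for $q_s$.
Define
\[
P(s',b)=\int q_{s'}(\bx)\,p^\gamma\bigl(\bmu+e^{-b/(\gamma d)}(\bx-\bmu)\bigr)\,d\bx.
\]
This is the integral of $p^\gamma$ against a translate of $(q_{s'})_{[b]}$.
As $m$ is invariant under translations,
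\[
W(s',a+b)\geq E\bigl(e^aP(s',b),\,e^a\I{p^{1+\gamma}}\bigr).
\]
By equivariance, equality holds at $(s',b)=(s,0)$.
Thus $\nabla W(s,a)$ is a scalar multiple of $\nabla P(s,0)$, whose components are
\[
\partial_1P=\I{(q-n_0)p^\gamma},\qquad
\partial_2P=\frac1d\int q_s\,p^\gamma\,(\bx-\bmu)^\top\bG^{-1}(\bx-\bmu)\,d\bx>0.
\]
Let $k(s)$ be the largest value of $\partial_1P/\partial_2P$ over the maximizers $p$ for $q_s$.
By Lemma~\ref{lem:max}, $k$ is bounded and upper semicontinuous.
It does not depend on $a$, and $\partial_sW=k(s)\partial_aW$ almost everywhere.

Put $K(s)=\int_0^sk$.
The map $(s,a)\mapsto(s,a-K(s))$ is Lipschitz and preserves Lebesgue measure.
Hence the locally Lipschitz function $W(s,a-K(s))$ has zero derivative in $s$ almost everywhere, and it does not depend on $s$.
Consequently,
\[
W(1,a)=W(0,a+K(1))=e^{a+K(1)}\I{n_0^{1+\gamma}},
\]
which proves \eqref{eq:homog}.

Finally, set $\eta(z)=-E(z,1)$.
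This function is continuous, and \eqref{eq:E} gives $\eta(1)=-1$ and $\eta(z)\geq-z^{1+\gamma}$.
Given $q\in\cQ$ and $p\in\cN$, choose $a$ with $e^{-a}=\I{p^{1+\gamma}}$.
By \eqref{eq:homog},
\[
-S_{\eta,\gamma}(q,p)=e^{-a}E[q_{[a]},p_{[a]}]\leq e^{-a}m(q_{[a]})=m(q).
\]
Equality holds exactly when $p_{[a]}$ is a maximizer for $q_{[a]}$.
By equivariance, this means that $p$ minimizes $S(q,\cdot)$.
Such minimizers exist, so $S_{\eta,\gamma}(q,\cdot)$ and $S(q,\cdot)$ have the same minimizers over $\cN$.
This proves (ii).
\qed

\end{document}
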